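\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{theorem}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{alg}[dfn]{Algorithm}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Adaptive constraint sampling for Lagrangian inclusions with coupled multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the three-operator inclusion associated with minimizing $f+h+F(g_1,\dots,g_N)$, where the convex Lipschitz functions $g_i$ are evaluated one at a time and $F$ is an arbitrary nondecreasing convex function. No separability, symmetry or smoothness is required of $F$. When the multipliers are bounded in the Euclidean norm, we prove that $\widetilde O(N+\sqrt N\varepsilon^{-2})$ evaluations give a duality gap $\varepsilon$, in any real Hilbert space. For large $N$ this amounts to polylogarithmically many passes over the constraints, whereas earlier bounds for general $F$ require a power of $1/\varepsilon$ passes. In that range the result is optimal up to logarithmic factors, and we prove that uniform sampling cannot achieve it.
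\end{abstract}

\section{Introduction and preliminaries}

Let $\HH$ be a real Hilbert space and let $g=(g_1,\dots,g_N)$ consist of convex functions on $\HH$. The problem treated here is to find $(x,u)\in\HH\times\R^N$ with
\begin{equation}\label{incl}
0\in\Big(A+\sum_{i=1}^NB_i+C\Big)(x,u),
\end{equation}
where, with $\one_i$ the $i$th coordinate vector,
\begin{gather*}
A(x,u)=\partial f(x)\times\partial F^*(u),\qquad C(x,u)=(\nabla h(x),0),\\
B_i(x,u)=\big(u_i\partial g_i(x),\,-g_i(x)\one_i\big).
\end{gather*}
The functions $f$ and $h$ are convex, and $F^*$ is the conjugate of a convex function $F:\R^N\to\R$ that is nondecreasing in each coordinate. Inclusion \eqref{incl} is the optimality system of
\begin{equation}\label{prob}
\min_{x\in\HH}\ P(x):=f(x)+h(x)+F(g(x)).
\end{equation}
It covers nonlinear programs, problems with recourse, and distributionally robust optimization over a general set of weights. We measure accuracy by the duality gap
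\[
\Gap(x,u)=P(x)-\inf_{z\in\HH}\{f(z)+h(z)+\langle u,g(z)\rangle-F^*(u)\}\ \ge\ P(x)-\min P .
\]

An \emph{evaluation} returns $g_i(x)$ and a subgradient of $g_i$ at $x$, for one index $i$ and one point $x\in\dom f$. It corresponds to one call of $B_i$. We call $N$ evaluations a \emph{pass}. Suppose that $F$ is $\rho$-Lipschitz for the norm $\|\cdot\|_q$, that $g_i$ is $G_i$-Lipschitz, and that $\dom f$ lies in a ball of radius $R$. For a target gap $\varepsilon$ put
\begin{equation}\label{kappa}
G=\|(G_1,\dots,G_N)\|_q,\qquad \kappa=\rho GR/\varepsilon .
\end{equation}
The Euclidean case $q=2$ means that the multipliers satisfy $\|u\|_2\le\rho$.

Brice\~no-Arias and Davis \cite{BD} introduced forward-backward-half forward splitting with nonlinear constraints as a main application. Each of its iterations needs a full pass. Qin, Zhang, Dong and Rassias \cite{QZDR}, building on Alacaoglu and Malitsky \cite{AM}, proposed a variance reduced version, VRFBHF, which draws the components from a fixed distribution. They proved its convergence for every maximally monotone $A$ and applied it to the Lagrangian inclusion. Their work raises the following question: how much can be saved by sampling the constraints when $A$ is allowed to couple the multipliers?

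The general theory of variance reduction does not answer it. That theory gives bounds of the form $N+\sqrt NL/\varepsilon$, where $L$ is the Lipschitz constant in mean of the sampled operator \cite{AM,CAD,Zhou}. Take $g_i(x)=GN^{-1/2}\langle a,x\rangle$ with $\|a\|=1$, and sample $B_i$ with probability $p_i$. Then $L^2\ge (G^2/N)\sum_ip_i^{-1}\ge NG^2$, so these bounds allow order $1/\varepsilon$ passes, as without sampling.

Better results are known when $F$ has additional structure. Coordinate methods apply to separable $F$ \cite{CERS}. For conditional value at risk and $\chi^2$ uncertainty sets, the cost can be made independent of $N$ \cite{LCDS}. Ball acceleration gives $\widetilde O(\varepsilon^{-2/3})$ passes for the maximum and for $f$-divergence sets \cite{CJJS,CH}, and $\widetilde O(\varepsilon^{-1/3})$ passes for the maximum of smooth functions \cite{CJJS2}, up to terms of lower order in $N$. For general $F$, the best published bounds we know are $O(N\kappa^2)$, by the subgradient method, and $O(N\varepsilon^{-1/2})$ for smooth $g_i$ \cite{DN}; see also \cite{ZL}.

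We prove that, for every $F$ and every $1\le q<\infty$,
\begin{equation}\label{main}
O\Big(\big(N+N^{q/(q+2)}\kappa^2\big)\log^8(N\kappa)\Big)
\end{equation}
evaluations suffice (Theorem \ref{thm:main}). In the Euclidean case this is $\widetilde O(N+\sqrt N\kappa^2)$. Once $N\ge\kappa^{q+2}$, the number of passes is polylogarithmic. Three facts show that this conclusion is close to the best possible.
\begin{itemize}
\item[(i)] A constant fraction of a pass is needed even for constant accuracy (Theorem \ref{thm:low}). Thus \eqref{main} is optimal up to logarithmic factors for $N\ge\kappa^{q+2}$, and a small subsample of the constraints cannot suffice.
\item[(ii)] Methods that combine full passes with uniformly drawn components need $\Omega(\kappa^{1/7})$ passes, however large $N$ is (Theorem \ref{thm:low}).
\item[(iii)] For $q=\infty$, every method needs $\Omega(\kappa^{2/3})$ passes, already when $F$ is the maximum \cite{CJJS}.
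\end{itemize}
Only evaluations are counted. Our algorithm computes expectations and solves auxiliary convex problems, built from $f,h,F$ and stored linearizations, exactly. We make no claim about its running time, and constants are not optimized. For bounded $N$, \eqref{main} matches the classical $\Omega(\kappa^2)$ bound (see \cite{CJJS}) up to logarithmic factors. We do not determine the complexity for intermediate $N$.

Several ingredients come from earlier work. These are the ascent of a regularized lower bound, as in dual coordinate ascent \cite{SZ}; logarithmic barriers in cutting plane methods \cite{GV} and for importance weighted estimates \cite{FLLST}; Gaussian smoothing \cite{DBW}; and iterative localization \cite{FKT}. The use of random sparse sets was suggested by results on selector processes \cite{PP}, although none of them is needed. The lower bounds use secret sharing by linear codes \cite{Massey}. The new element is a pair of barriers carried by random sets of constraints, whose comparison determines the sampling distribution.

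We write $|w|_q=N^{-1/q}\|w\|_q$, so that $|w|_q\le\|w\|_\infty$. Inequalities between vectors are coordinatewise. Two standard facts will be used.

\begin{lem}\label{lem:dual}
Let $\varphi$ be proper, convex and lower semicontinuous with bounded domain. Let the $g_i$ be convex and Lipschitz, and let $F:\R^N\to\R$ be convex and nondecreasing. Then $\varphi+F\circ g$ attains its minimum, and some $u^*\in\dom F^*\subset\R^N_+$ satisfies
\[
\inf_x\{\varphi(x)+\langle u^*,g(x)\rangle\}-F^*(u^*)=\min(\varphi+F\circ g).
\]
\end{lem}
Here one can take for $u^*$ a subgradient at $0$ of the finite convex function $w\mapsto\min_x\{\varphi(x)+F(g(x)+w)\}$.

\begin{lem}\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector in a Euclidean space and let $\|a_1\|,\dots,\|a_M\|\le1$. Then $\PP(\langle a_1,\xi\rangle>z)\le \exp(-z^2/2)$ for $z\ge0$, and $\E\max_i\langle a_i,\xi\rangle\le\sqrt{2\log M}$. The laws of $x+\sigma\xi$ and $x'+\sigma\xi$ are within $\|x-x'\|/(2\sigma)$ in total variation.
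\end{lem}

Section 2 gives the algorithm, its analysis and the lower bounds. Section 3 contains two examples.

\section{Main Results}

The algorithm is stated for a normalized and strongly convex problem. Subsection \ref{sec:compl} reduces \eqref{prob} to this case.

\begin{asm}\label{asm}
For some $q\in[1,\infty)$ and $\delta\in(0,1/2]$:
\begin{itemize}
\item[(i)] each $g_j:\HH\to\R$ is convex and $1$-Lipschitz;
\item[(ii)] $F$ is convex, $|F(w)-F(w')|\le|w-w'|_q$, and $F(w+z\one_j)\ge F(w)+\delta z/N$ for all $z\ge0$;
\item[(iii)] $\varphi$ is proper, lower semicontinuous and $\lambda$-strongly convex with $\lambda\ge\delta$, and $\dom\varphi$ has diameter at most $1/2$.
\end{itemize}
\end{asm}

An evaluation of $g_j$ gives an affine minorant of $g_j$, called a \emph{cut}. All cuts are stored. The \emph{model} $\ell_j$ is the maximum of the stored cuts of $g_j$, of which there is always at least one. If $g_j$ has been evaluated at $z$, then
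\begin{equation}\label{err}
0\le g_j(x)-\ell_j(x)\le2\|x-z\|\le1\qquad(x\in\dom\varphi).
\end{equation}
Put $P_\varphi=\min(\varphi+F\circ g)$ and $d(\ell)=\min(\varphi+F\circ\ell)$. Then $0\le P_\varphi-d(\ell)\le1$. One run of the algorithm aims to halve a bound $\Delta\in[\delta,1]$ on this difference.

Let $K=N^{q/(q+2)}$, $J=\lceil\log_2K\rceil$ and $\I=\{1,\dots,N\}\times\{0,\dots,J\}$. Let $\Lambda=C_0\lceil\log(N/\delta)\rceil$, where $C_0\ge 3$ is a large absolute integer. Set
\begin{gather*}
\tau=\frac\Delta{100},\qquad \sigma=\frac{\tau}{6\sqrt\Lambda},\qquad r=\frac{\tau K^{1/q}}2,\qquad \gamma=\frac1{10^6\Lambda^2},\\
\mu=\max\Big\{1,\frac{288K}{\lambda\tau N}\Big\},\qquad \theta=\frac{\tau}{\mu|\I|\Lambda}.
\end{gather*}
A run is aborted if it reaches
\begin{equation}\label{budget}
10^{12}\big(N+K/(\lambda\tau)\big)\Lambda^5
\end{equation}
evaluations. We shall use at most $\Lambda^3$ runs and two further passes, so the number $M$ of stored cuts is $O(N\delta^{-2}\Lambda^8)$. Hence, for $C_0$ large enough,
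\begin{equation}\label{par}
4M\le \exp\Lambda,\qquad \frac1\theta\le \exp\Lambda,\qquad \frac{\theta2^JN}{\delta}\le \exp\Lambda,\qquad \theta2^J\le\frac{\lambda\sigma^2}4 .
\end{equation}
The last inequality follows from $2^J\le2K$ and the choice of $\mu$.

Give $\alpha=(j,k)\in\I$ the weight $t_\alpha=2^k$. Let $\Omega\subset\I$ contain each $\alpha$ independently with probability $1/t_\alpha$. Let $U$ be the union of $3\Lambda$ independent copies of $\Omega$. For $S\subset\I$ write
\[
s[S]=\sum_{(j,k)\in S}s_{(j,k)}\one_j\in\R^N.
\]
For $m,b\in\R^N$ and $x\in\HH$ define
\begin{align}
V(m;S)&=\min_{s\in(0,\infty)^S}\Big\{F(m+s[S])-\theta\sum_{\alpha\in S}t_\alpha\log s_\alpha\Big\},\label{V}\\
\Psi(b)&=\min_{y\in(0,\infty)^{\I}}\Big\{\E F(b+y[U])-\theta\sum_{\alpha\in\I}\log y_\alpha\Big\},\label{Psi}\\
\Phi(x)&=\E\, V\big(\ell(x+\sigma\xi);\Omega\big),\qquad D=\min(\varphi+\Phi).\notag
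\end{align}
Here $\xi$ is independent of $\Omega$ and is standard Gaussian on a finite dimensional subspace containing the slopes of all cuts. The choice of this subspace does not matter. By Assumption \ref{asm}(ii), problems \eqref{V} and \eqref{Psi} have unique solutions $s(m;S)$ and $y(b)$. The function $V(\cdot;S)$ is convex, nondecreasing and Lipschitz. Thus $\Phi$ is convex and continuous, and adding cuts does not decrease $\Phi$ or $D$.

Given the model and a point $x$, let $c_\alpha$ be a median of the random variable
\[
s_\alpha\big(\ell(x+\sigma\xi);\Omega\cup\{\alpha\}\big),
\]
and put $v_\alpha=c_\alpha/(3\Lambda)^2$. Let $e_j=g_j(x)-\ell_j(x)$. If $e_j\ge\tau$, the \emph{level} of $j$ is the least $k$ with $e_j<4c_{(j,k)}$, and it is $\infty$ if there is no such $k$. If $e_j<\tau$, then $j$ has no level. Computing $c$ and $v$ requires no evaluation.

\begin{alg}\label{alg}
\textbf{Input:} a model $\ell$ and $\Delta\in[\delta,1]$.

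Let $z$ minimize $\varphi+\Phi$, evaluate all $g_j$ at $z$, and set $\Gamma_0=1$. For $n=0,1,\dots$, as long as $\Gamma_n<1/\tau$, do the following.
\begin{enumerate}
\item Let $x$ minimize $\varphi+\Phi$ for the current model. If $\|x-z\|>r$, set $z=x$, evaluate all $g_j$ at $z$, and repeat this step.
\item Set $x^n=x$ and $m^n=\ell(x^n)$. If $n=0$, set $b^0=m^0$.
\item Compute $c$ and $v$ at $x^n$, and $y=y(b^n)$. Set
\[
\omega_\alpha=\mu+v_\alpha/y_\alpha,\qquad Z=\textstyle\sum_\alpha\omega_\alpha,\qquad \eta_n=\gamma/Z.
\]
\item Draw $\alpha=(j,k)$ with probability $\omega_\alpha/Z$. Evaluate $g_j$ at $x^n$, which gives $e_j=g_j(x^n)-m^n_j$.
\item Set $a=\gamma e_j/\omega_\alpha$ if $j$ has level $k$, and $a=0$ otherwise.
\item Set $b^{n+1}=(1-\eta_n)b^n+\eta_nm^n+a\one_j$ and $\Gamma_{n+1}=\Gamma_n/(1-\eta_n)$.
\end{enumerate}
\textbf{Output:} the enlarged model.
\end{alg}

\begin{rem}
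The vector $b^n$ estimates a running average of $g(x^n)$, with the model as control variate. The difficulty is that $F$ may be very sensitive to the sparse noise in this estimate. Roughly, $c_{(j,k)}$ is the increase of coordinate $j$ that the model can absorb at price $\theta2^k$. A larger error raises $D$ by about that price. A smaller error can be entered into $b^n$ at a comparable price, because $\Psi$ holds a reserve $y_{(j,k)}$ for it. When this reserve is low, the index is drawn more often, and the averaging in step 6 restores the reserve. In this way the increase of $D$ pays for all the noise.
\end{rem}

\subsection{Linear convergence of the model value}

Assumption \ref{asm} is in force throughout this subsection.

\begin{lem}\label{lem:approx}
All coordinates of $s(m;S)$ and $y(b)$ have logarithms in $[-\Lambda,\Lambda]$. Moreover,
\[
F(b)-\tau\le\Psi(b)\le F(b)+2\tau,\qquad F(\ell(x))-\tau\le\Phi(x)\le F(\ell(x))+3\tau .
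\]
In particular, $d(\ell)-\tau\le D\le d(\ell)+3\tau$.
\end{lem}
\begin{proof}
The slopes of $F$ along any coordinate lie in $[\delta/N,1]$. By optimality in a single coordinate, both $\theta t_\alpha/s_\alpha$ and $\theta/(\PP(\alpha\in U)y_\alpha)$ lie in this interval. Since $\PP(\alpha\in U)\ge1/t_\alpha$, both $s_\alpha$ and $y_\alpha$ lie in $[\theta,\theta2^JN/\delta]$. Now \eqref{par} gives the first claim.

We have $\E\sum_{\alpha\in\Omega}t_\alpha=|\I|$. So the logarithmic terms in $\E V(m;\Omega)$ and in $\Psi(m)$ are at most $\theta|\I|\Lambda\le\tau$ in absolute value, and both functions are at least $F(m)-\tau$. Taking all $s_\alpha$ and $y_\alpha$ equal to $\theta$ shows that both are at most $F(m)+2\tau$. Finally, Jensen's inequality and Lemma \ref{lem:gauss} give
\[
F(\ell(x))\le\E F(\ell(x+\sigma\xi))\le F(\ell(x))+\sigma\sqrt{2\log(M+1)}\le F(\ell(x))+\tau .\qedhere
\]
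\end{proof}

The next lemma measures the progress made by one evaluation.

\begin{lem}\label{lem:gain}
Let $x$ minimize $\varphi+\Phi$, and let $D^+$ be the value of $D$ after $g_j$ is evaluated at $x$. If $j$ has finite level $k$ and $\alpha=(j,k)$, then
\[
D^+-D\ge\frac{\theta t_\alpha e_j}{64c_\alpha}.
\]
If $j$ has level $\infty$, then $D^+-D\ge\theta2^J/8$.
\end{lem}
\begin{proof}
Fix $m$, $S$ and an index $\beta=(j,k')$. Put $\bar s=s_\beta(m;S\cup\{\beta\})$ and $H(z)=V(m+z\one_j;S\setminus\{\beta\})$. The function $H$ is convex and nondecreasing, and
\begin{equation}\label{H}
V(m+z\one_j;S\cup\{\beta\})=\min_{s>0}\{H(z+s)-\theta t_\beta\log s\}.
\end{equation}
Therefore $\theta t_\beta/\bar s\in\partial H(\bar s)$. If $z\ge2\bar s$, then for every $s\ge0$,
\[
H(z+s)-H(s)\ge H(z)-H(0)\ge H(z)-H(\bar s)\ge\theta t_\beta .
\]
Hence, whether or not $\beta\in S$,
\begin{equation}\label{ex1}
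V(m+z\one_j;S)-V(m;S)\ge\theta t_\beta\qquad(z\ge2\bar s).
\end{equation}
Replacing $H$ and $-\log$ in \eqref{H} by their tangents at $\bar s$ also gives
\begin{equation}\label{ex2}
V(m+z\one_j;S)-V(m;S)\ge\theta t_\beta z/\bar s\qquad(\beta\in S,\ z\ge0).
\end{equation}

Define $\zeta=\theta t_\alpha e_j/(8c_\alpha)$ if the level is finite, and $\zeta=\theta2^J$ otherwise. In the finite case $\zeta\le\theta t_\alpha/2$, so always $\zeta\le\theta2^J$. We must show that $D^+-D\ge\zeta/8$. Choose $\beta=(j,0)$ if the level is $0$, $\beta=(j,k-1)$ if it is $k\in\{1,\dots,J\}$, and $\beta=(j,J)$ if it is $\infty$.

Let $\ell^+$ be the new model, and take $\xi$ on a subspace containing all of its slopes. The new slope differs from each old one by at most $2$ in norm, and $e_j\ge\tau$. By Lemma \ref{lem:gauss}, the inequality
\[
\ell_j^+(x+\sigma\xi)-\ell_j(x+\sigma\xi)\ge e_j/2
\]
fails with probability at most $M\exp(-\tau^2/(32\sigma^2))\le1/4$. Also $s_\beta(\ell(x+\sigma\xi);\Omega\cup\{\beta\})\le c_\beta$ with probability at least $1/2$. So both events hold with probability at least $1/4$, and then
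\begin{equation}\label{jump}
V(\ell^+(x+\sigma\xi);\Omega)-V(\ell(x+\sigma\xi);\Omega)\ge\zeta .
\end{equation}
For level $0$ this follows from \eqref{ex2}, because $(j,0)\in\Omega$ always. For the other levels it follows from \eqref{ex1}, because $e_j\ge4c_\beta$.

The left side of \eqref{jump} is always nonnegative, and it depends on $x$ only through the projection of $x$ on the subspace. If $\|x'-x\|\le\sigma/4$, Lemma \ref{lem:gauss} shows that \eqref{jump} holds at $x'$ with probability at least $1/8$. The new value of $\varphi+\Phi$ at $x'$ is then at least $D+\zeta/8$. If $\|x'-x\|>\sigma/4$, strong convexity and \eqref{par} show that the old value is already at least $D+\lambda\sigma^2/32\ge D+\zeta/8$.
\end{proof}

A median $c_\alpha$ is attained only with probability $1/2$. Averaging over independent copies allows all indices of $U$ to be served at once.

\begin{lem}\label{lem:cover}
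For every $x$, we have $\E F(\ell(x)+v[U])\le\Phi(x)+2\tau$.
\end{lem}
\begin{proof}
Let $(\Omega_i,\xi_i)$, $i=1,\dots,3\Lambda$, be independent copies of $(\Omega,\xi)$, with $U=\bigcup_i\Omega_i$. Put
\[
s^i_\alpha=s_\alpha\big(\ell(x+\sigma\xi_i);\Omega_i\cup\{\alpha\}\big),\qquad
\tilde v_\alpha=\frac1{3\Lambda}\,\E\Big[\sum_{i:\,\alpha\in\Omega_i}s^i_\alpha\,\Big|\,U\Big].
\]
Note that $\E[\ell(x+\sigma\xi_i)\mid U]\ge\ell(x)$. Convexity and monotonicity of $F$, together with the bound on the logarithmic terms in Lemma \ref{lem:approx}, give
\[
\E F(\ell(x)+\tilde v[U])\le\E F\big(\ell(x+\sigma\xi_1)+s^1[\Omega_1]\big)\le\Phi(x)+\tau .
\]

Fix $\alpha$. The events $\{\alpha\in\Omega_i\}$ are jointly independent of the family $(\Omega_i\setminus\{\alpha\},\xi_i)_i$, which determines every $s^i_\alpha$. By symmetry, $\PP(\alpha\in\Omega_i\mid\alpha\in U)\ge1/(3\Lambda)$. Thus, on the event $\alpha\in U$,
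\[
\tilde v_\alpha\ge\frac1{(3\Lambda)^2}\E\Big[\sum_is^i_\alpha\,\Big|\,U\setminus\{\alpha\}\Big]
\ge v_\alpha\,\PP\Big(\max_is^i_\alpha\ge c_\alpha\,\Big|\,U\setminus\{\alpha\}\Big).
\]
The variables $s^i_\alpha$ are independent with median $c_\alpha$, so $\PP(\max_is^i_\alpha<c_\alpha)\le8^{-\Lambda}$. Since $v_\alpha\le\exp\Lambda$ and $|\I|\le\tau/\theta\le\tau\exp\Lambda$, we obtain
\[
\E\sum_{\alpha\in U}(v_\alpha-\tilde v_\alpha)_+\le\tau\exp(2\Lambda)\,8^{-\Lambda}\le\tau .
\]
The claim follows from $F(w)-F(w')\le\|(w-w')_+\|_1$.
\end{proof}

\begin{lem}\label{lem:step}
Let $\Phi_n$ and $D_n$ refer to the model before step 4 of iteration $n$, and $D_n^+$ to the model after it. Then
\[
\Psi(b^{n+1})\le(1-\eta_n)\Psi(b^n)+\eta_n\big(\Phi_n(x^n)+4\tau\big)-\frac{\theta\gamma}2+\frac{D_n^+-D_n}{200}.
\]
\end{lem}
\begin{proof}
We drop the index $n$. Let $\alpha=(j,k)$ be the drawn index, and put $a'=a/(1-\eta)$ and $\epsilon=a'/y_\alpha$. If $a>0$, then $j$ has level $k$, and $\omega_\alpha y_\alpha\ge v_\alpha$ gives
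\[
\epsilon\le2\gamma e_j/v_\alpha=18\gamma\Lambda^2e_j/c_\alpha\le1/2 .
\]
By Lemma \ref{lem:gain}, in all cases,
\begin{equation}\label{paid}
3\theta t_\alpha\epsilon\le54\cdot64\,\gamma\Lambda^2(D^+-D)\le(D^+-D)/200 .
\end{equation}
Let $y'$ be $y$ with $y_\alpha$ replaced by $y_\alpha-a'$. We bound $\Psi(b^{n+1})$ by inserting $y^+=(1-\eta)y'+\eta v$ in \eqref{Psi}.

Put $p=\PP(\alpha\in U)\ge1/t_\alpha$ and $H(z)=\E F(b+y[U\setminus\{\alpha\}]+z\one_j)$. Optimality of $y$ gives $\theta/(py_\alpha)\in\partial H(y_\alpha)$. As $a'\le y_\alpha$, it follows that $H(a')-H(0)\le\theta t_\alpha\epsilon$. Therefore
\[
\E F(b+a'\one_j+y'[U])=pH(y_\alpha)+(1-p)H(a')\le\E F(b+y[U])+\theta t_\alpha\epsilon .
\]
We have $b^{n+1}+y^+[U]=(1-\eta)(b+a'\one_j+y'[U])+\eta(m+v[U])$. Convexity and Lemma \ref{lem:cover} then yield
\begin{equation}\label{Fpart}
\E F(b^{n+1}+y^+[U])\le(1-\eta)\E F(b+y[U])+\eta(\Phi(x)+2\tau)+\theta t_\alpha\epsilon .
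\end{equation}

For $\beta\ne\alpha$ we have $y_\beta^+\ge(1-\eta)(1+\eta v_\beta/y_\beta)y_\beta$. For $\beta=\alpha$ the same holds with an extra factor $1-\epsilon$. The numbers $\eta v_\beta/y_\beta$ lie in $[0,1]$ and sum to $\gamma-\eta\mu|\I|$. We use $\log(1+z)\ge z/2$ on $[0,1]$ and $\log(1-z)\ge-2z$ on $[0,1/2]$. With $\Pi=-\theta\sum_\beta\log y_\beta$, this gives
\begin{equation}\label{logpart}
-\theta\sum_\beta\log y^+_\beta\le\Pi+2\theta\epsilon-\frac{\theta\gamma}2+\frac52\eta\theta\mu|\I|
\le\Pi+2\theta\epsilon-\frac{\theta\gamma}2+\eta\tau .
\end{equation}
Add \eqref{Fpart} and \eqref{logpart}, and use $\Pi\le(1-\eta)\Pi+\eta\tau$ and \eqref{paid}.
\end{proof}

\begin{theorem}\label{thm:half}
Suppose that the input model of Algorithm \ref{alg} satisfies $P_\varphi-d(\ell)\le\Delta$. Then the run ends within the budget \eqref{budget}, and its output $\ell'$ satisfies
\[
\E\,[P_\varphi-d(\ell')]\le\Delta/4 .
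\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:approx}, $D$ stays in $[P_\varphi-\Delta-\tau,P_\varphi+3\tau]$. Its total increase during the run is therefore at most $2\Delta$.

\emph{The Lyapunov function.} Define
\[
\bar\varphi_0=\varphi(x^0),\qquad \bar\varphi_{n+1}=(1-\eta_n)\bar\varphi_n+\eta_n\varphi(x^n),\qquad Y_n=\bar\varphi_n+\Psi(b^n).
\]
Since $D_n=\varphi(x^n)+\Phi_n(x^n)$, Lemma \ref{lem:step} gives
\begin{equation}\label{rec}
Y_{n+1}\le(1-\eta_n)Y_n+\eta_n(D_n+4\tau)-\frac{\theta\gamma}2+\frac{D_n^+-D_n}{200}.
\end{equation}
The last terms sum to at most $\tau$ over the run. Lemma \ref{lem:approx} gives $Y_0\le D_0+3\tau$. Let $\bar x$ be the average of the iterates with the weights that define $\bar\varphi_n$. Then $\bar\varphi_n\ge\varphi(\bar x)$, and $b^n\ge\ell(\bar x)$ for the input model $\ell$. Hence $Y_n\ge P_\varphi-\Delta-\tau$.

\emph{The number of evaluations.} We have $\Gamma_n\le2/\tau$ throughout, so $\sum_{i<n}\eta_i\le\log\Gamma_n\le\Lambda$. The bounds above give $D_i+4\tau-Y_i\le2\Delta$ and $Y_0-Y_n+\tau\le2\Delta$. Summing \eqref{rec} yields $n\theta\gamma/2\le2\Delta(1+\Lambda)$. As $J+1\le2\Lambda$, the number $T$ of iterations satisfies
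\[
T\le\frac{8\Delta\Lambda}{\theta\gamma}\le1.6\cdot10^9\,\mu N\Lambda^5 .
\]
Two consecutive points $z$ are more than $r$ apart, and each minimizes $\varphi+\Phi$ when it is chosen. By strong convexity, $D$ increases by at least $\lambda r^2/2$ between them. The full passes therefore cost at most
\[
N\Big(1+\frac{4\Delta}{\lambda r^2}\Big)=N+\frac{1600K}{\lambda\tau}
\]
evaluations. The total is smaller than \eqref{budget}.

\emph{An upper bound at the end of the run.} Every $D_n$ is at most $d(\ell')+3\tau$. Induction in \eqref{rec} gives $Y_T\le d(\ell')+8\tau$. By Lemma \ref{lem:approx},
\begin{equation}\label{up}
\bar\varphi_T+F(b^T)\le d(\ell')+9\tau .
\end{equation}

\emph{Indices of infinite level.} Let $O_n$ be the set of indices of level $\infty$ in iteration $n$. The drawn $j$ belongs to $O_n$ with conditional probability at least $\mu(J+1)|O_n|\eta_n/\gamma$. By Lemma \ref{lem:gain}, this happens at most $16\Delta/(\theta2^J)$ times in the run. Consequently,
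\begin{equation}\label{over}
\E\sum_{n<T}\eta_n|O_n|\le\frac{16\gamma\Delta}{\mu(J+1)\theta2^J}=\frac{1600\gamma\Lambda N}{2^J}\le\frac NK .
\end{equation}

\emph{A lower bound in expectation.} Take $u^*$ from Lemma \ref{lem:dual} and put $\underline F(w)=\langle u^*,w\rangle-F^*(u^*)$. Then
\[
\underline F\le F,\qquad \varphi+\underline F\circ g\ge P_\varphi,\qquad \langle u^*,w\rangle\le|w|_q ,
\]
where the last inequality comes from the Lipschitz property of $F$. Define
\[
X_n=\Gamma_n\big(\bar\varphi_n+\underline F(b^n)-P_\varphi\big).
\]
By \eqref{err}, $X_0\ge-1$. Since $\underline F$ is affine,
\[
X_{n+1}-X_n=\Gamma_{n+1}\Big[\eta_n\big(\varphi(x^n)+\underline F(m^n)-P_\varphi\big)+\langle u^*,a\one_j\rangle\Big].
\]
Let $\E_n$ be the expectation given everything before the draw in iteration $n$. Both $\eta_n$ and $\Gamma_{n+1}$ are known at that time. We have $\E_n[a\one_j]=\eta_n(e-e')$, where $e=g(x^n)-m^n$ and $e'$ is the restriction of $e$ to the indices with no level or with level $\infty$. Step 1 and \eqref{err} give $\|e\|_\infty\le2r=\tau K^{1/q}$. Therefore
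\[
\langle u^*,e'\rangle\le|e'|_q\le\tau+\tau(K|O_n|/N)^{1/q}\le\tau(2+K|O_n|/N).
\]
It follows that $\E_n[X_{n+1}-X_n]\ge-\tau\Gamma_{n+1}\eta_n(2+K|O_n|/N)$. Now $T$ is a bounded stopping time, $\tau\Gamma_{n+1}\le2$, and $\sum_{n<T}\Gamma_{n+1}\eta_n=\Gamma_T-1$. With \eqref{over} we obtain
\[
\E X_T\ge-1-4-2=-7 .
\]
On the other hand, \eqref{up} and $1/\tau\le\Gamma_T\le2/\tau$ give $X_T\le18-(P_\varphi-d(\ell'))/\tau$. Thus $\E[P_\varphi-d(\ell')]\le25\tau=\Delta/4$.
\end{proof}

\subsection{The evaluation complexity}\label{sec:compl}

\begin{theorem}\label{thm:main}
Let $1\le q<\infty$. Let $F:\R^N\to\R$ be convex, nondecreasing and $\rho$-Lipschitz for $\|\cdot\|_q$, and let each $g_i:\HH\to\R$ be convex and $G_i$-Lipschitz. Let $h$ be convex and continuous. Let $f$ be proper, convex and lower semicontinuous, with domain in a ball of radius $R$. Suppose that $\kappa\ge2$ in \eqref{kappa}. Then a randomized method makes
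\[
O\Big(\big(N+N^{q/(q+2)}\kappa^2\big)\log^8(N\kappa)\Big)
\]
evaluations and returns $(\hat x,\hat u)$ such that $\Gap(\hat x,\hat u)\le\varepsilon$ with probability at least $0.99$. The implied constant is absolute.
\end{theorem}
\begin{proof}
It is enough to find a point $\hat x$ and a model $\ell\le g$ with
\begin{equation}\label{goal}
P(\hat x)-\min(f+h+F\circ\ell)\le\varepsilon .
\end{equation}
Indeed, Lemma \ref{lem:dual} applied to $\ell$ then provides $\hat u\ge0$ with $\Gap(\hat x,\hat u)\le\varepsilon$.

\emph{Normalization.} Put $n_i=\max\{1,\lceil NG_i^q/G^q\rceil\}$, so that $\sum_in_i\le2N$. Replace $g_i$ by $n_i$ copies of the $1$-Lipschitz function $(N/n_i)^{1/q}g_i/G$. Replace the $i$th argument of $F$ by $G(n_i/N)^{1/q}$ times the mean of the corresponding $n_i$ entries. The objective is unchanged, and the new outer function is $2\rho G$-Lipschitz for the normalized $q$-norm. Cuts of the copies are rescaled cuts of $g_i$, so \eqref{goal} carries over to the original problem.

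Now translate and rescale the variable, the functions and the objective. We may assume that $\dom f$ lies in the ball of radius $1/4$ about $0$, that $g(0)=0$ and $F(0)=0$, that all Lipschitz constants are $1$, and that $\varepsilon=1/(8\kappa)$.

Let $\delta\le1/2$ be a power of two, to be fixed below. Replace $F(w)$ by $(1-\delta)F(w)+\delta\sum_jw_j/N$. Then Assumption \ref{asm}(i) and (ii) hold. On $\dom f$, all entries of $g$ and $\ell$ lie in $[-2,2]$, so this replacement changes the left side of \eqref{goal} by at most $8\delta$.

\emph{Localization.} Evaluate all $g_j$ at some $z_{-1}\in\dom f$. For $i=0,\dots,I$, where $I=2\log_2(1/\delta)$, put
\[
\lambda_i=2^i\delta,\qquad \varphi_i=f+h+\tfrac{\lambda_i}2\|\cdot-z_{i-1}\|^2 .
\]
Run Algorithm \ref{alg} with $\varphi=\varphi_i$, $\Lambda$ times for each of $\Delta=1,\frac12,\dots,2\delta$ in turn. Then let $z_i$ minimize $\varphi_i+F\circ\ell$. After the last round, evaluate all $g_j$ at $z_I$ and let $\hat x$ minimize $\varphi_I+F\circ\ell$.

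The value $d(\ell)$ never decreases while $\varphi$ is fixed. By Theorem \ref{thm:half} and Markov's inequality, the $\Lambda$ runs for a given $\Delta$ reduce a difference of at most $\Delta$ to at most $\Delta/2$, except with probability $2^{-\Lambda}$. So, with probability at least $1-\Lambda^22^{-\Lambda}\ge0.99$, every round ends with $P_{\varphi_i}-d(\ell)\le\delta$. Assume that this happens.

Let $x_i^*$ minimize $\varphi_i+F\circ g$. Strong convexity of $\varphi_i+F\circ\ell$ and $\ell\le g$ give $\frac{\lambda_i}2\|z_i-x_i^*\|^2\le\delta$. Hence
\[
P_{\varphi_0}\le\min P+\delta,\qquad P_{\varphi_{i+1}}\le P(x_i^*)+\lambda_i\|x_i^*-z_i\|^2\le P_{\varphi_i}+2\delta .
\]
Since $\lambda_I=1/\delta$, both $z_I$ and $\hat x$ are within $\sqrt2\,\delta$ of $x_I^*$. By \eqref{err}, $\|g(\hat x)-\ell(\hat x)\|_\infty\le6\delta$. Thus
\[
P(\hat x)\le P_{\varphi_I}+6\delta\le\min P+(2I+7)\delta .
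\]
The round $i=0$ gives $\min(f+h+F\circ\ell)\ge\min P-2\delta$. Including the error $8\delta$, the left side of \eqref{goal} is at most $(2I+17)\delta$. This is at most $\varepsilon$ for a choice of $\delta$ of order $1/(\kappa\log\kappa)$.

Finally, sum \eqref{budget} over all runs. The sums of $1/\lambda_i$ and of $1/\Delta$ are geometric, so the total is $O(N\Lambda^8+K\delta^{-2}\Lambda^6)=O((N+K\kappa^2)\Lambda^8)$.
\end{proof}

\subsection{Lower bounds}

We say that a method \emph{samples uniformly} if each of its steps has the following form. It first chooses one or two points of $\dom f$, using past answers and its own randomness. It then either evaluates all $g_j$ at these points, or draws $j$ uniformly and independently of the past and evaluates $g_j$ there. Its other computations are unrestricted. This is the sampling pattern of \cite{AM,QZDR} with the uniform distribution.

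\begin{theorem}\label{thm:low}
There are absolute constants $c,\kappa_0>0$ such that the following holds for $q\ge1$ and $N\ge\kappa\ge\kappa_0$. Suppose that a randomized method finds $\hat x$ with $P(\hat x)\le\min P+\varepsilon$, with probability at least $2/3$, on every problem of Theorem \ref{thm:main} with these parameters. Then, in the worst case,
\begin{itemize}
\item[{\rm(i)}] it makes at least $cN$ evaluations;
\item[{\rm(ii)}] if it samples uniformly, it makes at least $cN\kappa^{1/7}$ evaluations.
\end{itemize}
Both bounds hold for functions $g_i$ with Lipschitz gradients.
\end{theorem}
\begin{proof}
The notation in this proof is independent of that of Algorithm \ref{alg}. For an integer $T\ge1$ put $s=(T+1)^{-1/2}$, $\varepsilon_0=s/(40T)$ and $a=2/\varepsilon_0^2$. Let $W$ be the least power of two with $W\ge4aT$, and put $n=\lfloor N/(6TW)\rfloor$. We take $T=1$ for (i), and $T=\lfloor c_1\kappa^{1/7}\rfloor$ for (ii), with a small absolute $c_1$. Since $W=O(T^4)$, we have $n=\Omega(N^{2/7})$ in both cases.

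\emph{A code.} There is a linear code $\mathcal C\subset\{0,1\}^n$ of minimum distance greater than $n/10$, with a subcode $\mathcal C_0$ of index $W$ whose dual distance is greater than $n/10$. To see this, generate $\mathcal C$ by $\lfloor n/2\rfloor+\log_2W$ random vectors, and $\mathcal C_0$ by the first $\lfloor n/2\rfloor$ of them. At most $2^{0.47n}$ words have weight at most $n/10$, so the construction fails with probability at most $(W+2)2^{-0.03n}<1$. In a uniform word of any coset of $\mathcal C_0$, any set of at most $n/10$ bits is uniform. Thus at most $n/10$ adaptively chosen bits of a uniform word of $\mathcal C$ are independent of its coset.

\emph{The problem.} Take a root $\nu_0$ and $T$ further layers of $W$ nodes each. Identify the nodes of each of these layers with the cosets of $\mathcal C_0$. For a node $\nu$ outside the last layer and $b\in\mathcal C$, let $\nu b$ be the node of the next layer given by the coset of $b$. The variable $x$ has one coordinate for each node. Let $h=0$, and let $f$ be the indicator function of $\{x\ge0:\|x\|\le1\}$.

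Give each node an independent uniform word $b^\nu\in\mathcal C$. Fix a convex $1$-Lipschitz function $\chi$ with Lipschitz derivative such that $(z-2\varepsilon_0)_+\le\chi(z)\le(z-\varepsilon_0)_+$. Node $\nu$ owns $n$ copies of the function $-x_\nu$, and the $2n$ functions
\[
g_{\nu,i,o}(x)=\begin{cases}\chi(x_\nu),&b^\nu_i=o,\\0,&b_i^\nu\ne o,\end{cases}\qquad 1\le i\le n,\quad o\in\{0,1\}.
\]
The remaining functions are zero. For $w\in\R^N$, let $\bar w_\nu$ be the mean of the $n$ entries that correspond to $-x_\nu$. Define
\[
F(w)=\max\Big\{0,\ s+\bar w_{\nu_0},\ \max_{\nu,b}\Big(\frac1n\sum_{i=1}^nw_{\nu,i,b_i}+0.9\,\bar w_\nu+0.1\,\bar w_{\nu b}\Big)\Big\}.
\]
This function is convex and nondecreasing, and it does not depend on the words $b^\nu$. We can take $\rho=2n^{-1/q}$, $G_i=1$ and $R=1$. Then $\rho GR/\varepsilon_0\le2N/(n\varepsilon_0)=O(T^7)$. For $c_1$ small and $\kappa_0$ large this is at most $\kappa$, so that $\varepsilon\le\varepsilon_0$.

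Define a path by $\nu_{t+1}=\nu_tb^{\nu_t}$. The point equal to $s$ on the path and to $0$ elsewhere has $P=0$, because distinct codewords agree in fewer than $0.9n$ places. Conversely, $P(x)\le\varepsilon_0$ implies $x_{\nu_0}\ge s-\varepsilon_0$ and $x_{\nu_{t+1}}\ge x_{\nu_t}-30\varepsilon_0$. Call $\nu$ \emph{active} at $x$ if $x_\nu>\varepsilon_0$. Then every node of the path is active at a successful output. At most $a/2$ nodes are active at any point of $\dom f$. An evaluation of $g_{\nu,i,o}$ reveals at most the bit $b_i^\nu$, and it reveals nothing if $\nu$ is not active.

\emph{Proof of (i).} After at most $n/10$ evaluations, the output is independent of $\nu_1$. It succeeds with probability at most $a/W\le1/4$.

\emph{Proof of (ii).} We may assume that $T\ge200$. Suppose that the method makes at most $TN/200$ evaluations, and append a full pass at its output. Charge $1$ for a sampled step and $N$ for a full step. The total charge is at most $TN/100$.

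A step gives $\nu$ one \emph{hit} for each function $g_{\nu,i,o}$ that it evaluates, provided that $\nu$ is active at one of its points. The hits of a step are determined before its answers are seen. The conditional expected number of hits per unit of charge is at most $2na/N$. So the expected total number of hits is at most $naT/50$.

Let $S_t$ be the first step after which $\nu_t$ has more than $n/10$ hits, or the last step if there is none. For $t<T$, let $O_t$ be the set of nodes of layer $t+1$ with more than $n/20$ hits after step $S_t$. Condition on $\nu_t$, on the words of all other nodes, and on all random choices of the method. Then $O_t$ depends on $b^{\nu_t}$ only through at most $n/10$ adaptively chosen bits. Hence $\nu_{t+1}$ is uniform in its layer and independent of $O_t$. Therefore
\[
\PP(\nu_{t+1}\in O_t\text{ for some }t)\le\frac1W\,\E\sum_t|O_t|\le\frac{20}{nW}\cdot\frac{naT}{50}\le0.1 .
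\]
Among $\lfloor N/80\rfloor$ consecutive draws, the $2n$ functions $g_{\nu,i,o}$ of a given node are drawn at most $n/40$ times on average. By Chernoff's inequality and a union bound, with probability at least $0.9$ this count is at most $n/20$ for every node and every such block of draws.

Suppose that neither exceptional event occurs and that the output is successful. The appended pass gives every node of the path $2n$ hits. Thus $S_0<S_1<\dots<S_T$, and $\nu_{t+1}$ receives more than $n/20$ hits in the steps $S_t+1,\dots,S_{t+1}$. These steps contain a full pass or at least $N/80$ draws. The total charge is then at least $TN/80$, a contradiction. So the method succeeds with probability at most $0.2$.
\end{proof}

\section{Examples}

\begin{exm}[Coupled nonlinear constraints]
Consider
\[
\min\ f(x)+h(x)\quad\text{subject to}\quad g(x)\in\mathcal K,
\]
where $\mathcal K\subset\R^N$ is closed and convex and $\mathcal K-\R^N_+\subset\mathcal K$. The choice $\mathcal K=-\R_+^N$ is the problem considered in \cite{BD,QZDR}. A coupled example is obtained when $g_i(x)$ is the demand at node $i$ of a network and $\mathcal K$ is the set of demands that the network can serve.

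Let $p^*$ be the optimal value and $u^*$ a Lagrange multiplier. Take $F=\rho\dist(\cdot,\mathcal K)$ with $\rho\ge2\|u^*\|_2$ and $\rho>0$. Then $\min P\le p^*$ and $f(x)+h(x)\ge p^*-\frac\rho2\dist(g(x),\mathcal K)$ for all $x$. With probability at least $0.99$, Theorem \ref{thm:main} therefore gives
\[
f(\hat x)+h(\hat x)\le p^*+\varepsilon,\qquad \dist(g(\hat x),\mathcal K)\le2\varepsilon/\rho,
\]
after $\widetilde O\big(N+\sqrt N\rho^2R^2\sum_iG_i^2/\varepsilon^2\big)$ evaluations. The bound does not depend on the shape of $\mathcal K$, and the $g_i$ need not be differentiable.
\end{exm}

\begin{exm}[General uncertainty sets]
Let the losses $g_i$ be $1$-Lipschitz, let $R=1$, and take $F(w)=\max_{u\in\mathcal U}\langle u,w\rangle$ for any nonempty compact set $\mathcal U$ of probability vectors. The set may encode moment, transport or group conditions, and it need not be invariant under permutations. If $N\|u\|_2^2\le M_0$ on $\mathcal U$, Theorem \ref{thm:main} with $q=2$ gives $\widetilde O(N+\sqrt NM_0/\varepsilon^2)$ evaluations. If $N\|u\|_\infty\le M_0$ on $\mathcal U$, the choice $q=1$ gives $\widetilde O(N+N^{1/3}M_0^2/\varepsilon^2)$.
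\end{exm}

\begin{thebibliography}{99}
\bibitem{AM} A. Alacaoglu, Y. Malitsky, Stochastic variance reduction for variational inequality methods, COLT 2022.
\bibitem{BD} L. M. Brice\~no-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, SIAM J. Optim. 28 (2018).
\bibitem{CAD} X. Cai, A. Alacaoglu, J. Diakonikolas, Variance reduced Halpern iteration for finite-sum monotone inclusions, arXiv:2310.02987.
\bibitem{CH} Y. Carmon, D. Hausler, Distributionally robust optimization via ball oracle acceleration, NeurIPS 2022.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, COLT 2021, arXiv:2105.01778.
\bibitem{CJJS2} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, SODA 2024, arXiv:2311.10886.
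\bibitem{CERS} A. Chambolle, M. J. Ehrhardt, P. Richt\'arik, C.-B. Sch\"onlieb, Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications, SIAM J. Optim. 28 (2018).
\bibitem{DN} N. Doikov, Yu. Nesterov, High-order optimization methods for fully composite problems, SIAM J. Optim. 32 (2022).
\bibitem{DBW} J. C. Duchi, P. L. Bartlett, M. J. Wainwright, Randomized smoothing for stochastic optimization, SIAM J. Optim. 22 (2012).
\bibitem{FKT} V. Feldman, T. Koren, K. Talwar, Private stochastic convex optimization: optimal rates in linear time, STOC 2020.
\bibitem{FLLST} D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, \'E. Tardos, Learning in games: robustness of fast convergence, NeurIPS 2016.
\bibitem{GV} J.-L. Goffin, J.-P. Vial, Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method, Optim. Methods Softw. 17 (2002).
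\bibitem{LCDS} D. Levy, Y. Carmon, J. C. Duchi, A. Sidford, Large-scale methods for distributionally robust optimization, NeurIPS 2020.
\bibitem{Massey} J. L. Massey, Minimal codewords and secret sharing, Proc. 6th Joint Swedish-Russian Workshop on Information Theory, 1993.
\bibitem{PP} J. Park, H. T. Pham, On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes, Ann. of Math. 199 (2024).
\bibitem{QZDR} L. Qin, Y. Zhang, Q.-L. Dong, M. Th. Rassias, Stochastic forward-backward-half forward splitting algorithm with variance reduction, arXiv:2312.00272.
\bibitem{SZ} S. Shalev-Shwartz, T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, J. Mach. Learn. Res. 14 (2013).
\bibitem{ZL} Z. Zhang, G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807.
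\bibitem{Zhou} Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.
\end{thebibliography}

\end{document}
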